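# Universality from Two-Sided Messages: A Graph-Cover Approach to 1-Lipschitz Graph Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study message-passing networks whose weight matrices all have spectral norm at most one. Such a network is nonexpansive in the node features on every graph, and we ask what else the constraint rules out.

When a message may depend on both endpoints of its edge, it rules out nothing else. Every nonexpansive map that message passing can approximate is also approximated by these networks, with one set of weights for graphs of all sizes. This holds for sum aggregation on graphs of bounded degree and for mean aggregation on graphs of arbitrary degree.

When messages depend only on the sender, as in graph convolutions, the statement fails. We give a nonexpansive map that such networks cannot approximate under any finite bound on the product of their layer norms.

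## 1 Introduction

A standard way to certify the Lipschitz constant of a neural network is to bound the spectral norm of each weight matrix [18, 22]. Anil, Lucas and Grosse [2] asked whether networks constrained in this way approximate every 1-Lipschitz function. For fully connected networks, Goujon [11] and Murari, Furuya and Schönlieb [20] recently showed that they do.

We consider the same question for *graph networks*, where norm constraints are used for robustness and stability [1, 9, 14]. The fully connected theorems do not answer it. Applied to a graph, they give a network that reads all nodes at once and is tied to that graph. A graph network must share its weights, communicate only along edges, and run on graphs of every size. We know of no earlier answer in this setting.

**Universality from two-sided messages.** A nonexpansive map may amplify a perturbation at one node and pay for it elsewhere, whereas a normalized layer is nonexpansive on each edge separately. We close this gap with a *potential* that splits the global inequality into one inequality per edge. If no potential existed, duality would give local statistics that we can assemble into a finite graph on which the map expands. The potential defines a nonexpansive layer that computes the target when given a certain auxiliary state, and returns that state. Running this layer on many small copies of the input makes the initial auxiliary state irrelevant.

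**One-sided messages and norm budgets.** Without norm constraints, messages that depend only on the sender distinguish the same nodes as two-sided messages [13, 19, 25]. With norm constraints, the two kinds differ by an unbounded factor. The separating example is least-squares regression onto signals that are Lipschitz along the graph.

**Approximation vs. efficiency.** We give no bounds on depth or width. Errors are measured in the same root-mean-square norm as the Lipschitz constant, uniformly over graphs and inputs. Perturbations affect features and leave edges fixed.

**Positioning with prior work.** We apply the theorem of [11] to maps on a single edge. Our description of local maps follows the iterated distributions of [5, 12]. Potentials play the role of storage functions in dissipative systems [24]. Realizing locally consistent statistics by finite graphs is an idea from graph-cover decoding [23], and a related construction appears in [6]. Reusing an auxiliary state across scaled copies of the input is adapted from the catalysts of quantum query algorithms [3, 4], where the maps are linear and unitary. Our lower bound uses the Dirichlet energy estimate from the over-smoothing literature [7, 21] and McShane's Lipschitz envelopes [17].

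**Contributions.** We prove that nonexpansive local maps have potentials (Section 3). We use this to characterize the closure of spectrally normalized message-passing networks exactly (Section 4, Theorem 2). We then show that one-sided networks are not universal at any norm budget (Section 5, Theorem 3).

## 2 Setting, Notation, and Objectives

Graphs are finite and simple unless stated otherwise. Node features lie in $X=[-1,1]^d$, and $|\cdot|$ is the Euclidean norm.

### 2.1 Ports and Norms

We treat two regimes together.

- **(B)** All graphs of maximum degree at most a fixed $\Delta\ge1$. Each node has $\Delta$ *ports*: one for each neighbor, and the rest *idle*.
- **(U)** All graphs without isolated nodes. Each node has one port for each neighbor.

A *link* is either the two ports at the ends of an edge or a single idle port. Every port lies in exactly one link.

For a signal $h=(h_v)_{v\in V}$, let $\|h\|^2$ be the average of $|h_v|^2$ over all ports, where $v$ is the owner of the port. Nodes thus have equal weight in (B) and are weighted by degree in (U).

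A *graph map* $F$ assigns an output $F(x)\in(\mathbb R^m)^V$ to each graph of the regime and each input $x\in X^V$. It is *nonexpansive* if $\|F(x)-F(x')\|\le\|x-x'\|$ on every graph. Limits of graph maps are taken in the distance
$$\operatorname{dist}(F,H)=\sup_{G,\,x}\|F(x)-H(x)\|.$$

### 2.2 Normalized Networks

**Definition 1 (Layers).** A layer is given by maps $T=(T_1,T_2):\mathbb R^w\times\mathbb R^w\to\mathbb R^{w'}\times\mathbb R^{w'}$ and $\psi:\mathbb R^w\to\mathbb R^{w'}$. The port of $v$ toward $u$ emits
$$\varphi(h_v,h_u)=\tfrac12\bigl(T_1(h_v,h_u)+T_2(h_u,h_v)\bigr),$$
and an idle port emits $\psi(h_v)$. The new state of $v$ is the average of the emissions of its ports.

The layer is *contractive* if $T$ and $\psi$ are 1-Lipschitz. It is *normalized* if they are ReLU networks whose weight matrices all have spectral norm at most one, with unrestricted biases. A *normalized network* is a composition of normalized layers.

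Applying $\psi$ at every node is the special case $T(z,z')=(\psi(z),\psi(z'))$.

**Lemma 1 (Soundness).** Contractive layers, and hence normalized networks, are nonexpansive.

*Proof.* Let $S$ swap the two halves of a vector. The two emissions on an edge are $\Phi(h_v,h_u)$, where $\Phi=\frac12(T+S\circ T\circ S)$ is 1-Lipschitz. For two input signals, the squared difference of the emissions on any link is therefore at most that of the inputs. Sum over links and apply Jensen's inequality at each node. ∎

We use two known results.

**Fact A (Kirszbraun [16]).** A 1-Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to a 1-Lipschitz map on the whole space.

**Fact B (Goujon [11]).** Every 1-Lipschitz map between finite-dimensional Euclidean spaces can be approximated, uniformly on any compact set, by ReLU networks whose weight matrices have spectral norm at most one.

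### 2.3 Local Maps and the Approximation Objective

**Definition 2 (Colors).** Set $c_0(v)=x_v$. At depth $j$, the port of $v$ toward $u$ sees $c_j(u)$, and an idle port sees a symbol $\circ$. The color $c_{j+1}(v)$ is the pair formed by $c_j(v)$ and the empirical distribution of what the ports of $v$ see.

Colors lie in the compact metric spaces $\mathcal C_0=X$ and $\mathcal C_{j+1}=\mathcal C_j\times\mathcal P(\mathcal C_j\cup\{\circ\})$. Here $\circ$ is an isolated point, probability measures carry the 1-Wasserstein distance, and products carry the sum of the distances.

For $\alpha\in\mathcal C_r$, write $\alpha=(\alpha^-,p_\alpha)$. Let $\alpha|_j\in\mathcal C_j$ be the truncation obtained by repeatedly taking first components, and set $x_\alpha=\alpha|_0$ and $\circ|_j=\circ$. Every color that occurs in a graph, and every limit of such colors, satisfies
$$\alpha|_{j+1}=\bigl(\alpha|_j,\ \text{law of }\gamma|_j\text{ for }\gamma\sim p_\alpha\bigr)\qquad(j<r).\tag{1}$$

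**Definition 3 (Local maps).** A graph map $H$ is *local* if $H(x)_v=f(c_r(v))$ for some $r\ge1$ and some continuous $f:\mathcal C_r\to\mathbb R^m$. A limit of local maps is *approximately local*.

By induction on depth, every message-passing network [10] with continuous message and update functions is local. This covers sum aggregation in (B) and mean aggregation in (U). A limit of normalized networks must therefore be nonexpansive and approximately local. Our objective is the converse.

## 3 Potentials for Nonexpansive Maps

### 3.1 Link Types and Valid Potentials

Fix a local map $H$ with radius $r$ and function $f$, a finite set $X_0\subset X$, and $\delta>0$.

**Assumption 1 (Almost nonexpansive target).** On every graph, all $x,x'\in X_0^V$ satisfy
$$\|H(x)-H(x')\|^2\le\|x-x'\|^2+\delta/2.$$

Let $\mathcal A\subset\mathcal C_r$ be the closure of the set of colors that occur for inputs in $X_0$. It is compact, and it is finite in (B). Define
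$$e(\alpha,\alpha')=|x_\alpha-x_{\alpha'}|^2-|f(\alpha)-f(\alpha')|^2 .$$
Assumption 1 says that the port average of $e(c_r(v),c'_r(v))$ is at least $-\delta/2$, where $c'$ denotes the colors of $x'$.

A *port type* is a pair $\sigma=(\alpha,\gamma)\in\mathcal A\times(\mathcal C_{r-1}\cup\{\circ\})$. A *link type* is a list $t=(\sigma_i)_i$ of one of two kinds:

- an *edge type* $\bigl((\alpha_1,\alpha_2^-),(\alpha_2,\alpha_1^-)\bigr)$ with $\alpha_1,\alpha_2\in\mathcal A$;
- in (B) only, an *idle type* $\bigl((\alpha_1,\circ)\bigr)$ with $\alpha_1\in\mathcal A$.

*Reversal* exchanges the two entries of an edge type and fixes idle types. Let $\Omega$ be the compact space of pairs $(t,t')$ of link types of the same kind.

**Definition 4 (Potential).** A *potential* consists of continuous functions $a(\alpha)$ and $b(\alpha,\gamma)$, with values in some $\mathbb R^N$, such that
$$\int b(\alpha,\gamma)\,dp_\alpha(\gamma)=0\qquad\text{for all }\alpha\in\mathcal A.\tag{2}$$
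It is *valid* if, for all $(t,t')\in\Omega$,
$$D(t,t'):=\sum_i\Bigl[e(\alpha_i,\alpha_i')+\delta-\langle b(\sigma_i),a(\alpha_i')\rangle-\langle b(\sigma_i'),a(\alpha_i)\rangle\Bigr]\ \ge\ 0 .$$

By (2), the inner products sum to zero over the ports of a node. They only move slack among the links at that node.

### 3.2 Balanced Measures

Let $\mu$ be a nonzero finite nonnegative measure on $\Omega$. Its *port law* $\nu$ is obtained by giving each pair $(\sigma_i,\sigma_i')$ the weight of $(t,t')$ and normalizing. Thus $\nu$ is the law of a quadruple $(\alpha,\gamma,\alpha',\gamma')$.

**Definition 5 (Balanced measure).** The measure $\mu$ is *balanced* if:

1. it is invariant under reversing $t$ and $t'$ together;
2. under $\nu$, conditionally on $(\alpha,\alpha')$, the variable $\gamma$ has law $p_\alpha$ and $\gamma'$ has law $p_{\alpha'}$.

**Lemma 2 (Duality).** If there is no valid potential, then some balanced measure has $\mathbb E_\nu\, e\le-\delta$.

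*Proof.* Potentials can be concatenated, and $b$ can be multiplied by any real number. The functions $D$ therefore form an affine subspace of $C(\Omega)$. By hypothesis, it misses the open cone of strictly positive functions. The Hahn–Banach and Riesz theorems give a nonzero measure $\mu\ge0$ with $\int D\,d\mu\le0$ for every potential. Each $D$ is invariant under joint reversal and under exchanging $t$ with $t'$, so we may average $\mu$ over these symmetries.

Taking $b=0$ gives $\mathbb E_\nu e\le-\delta$. Scaling $b$ and using the exchange symmetry gives $\mathbb E_\nu\langle b(\alpha,\gamma),a(\alpha')\rangle=0$ for every potential. Now take $N=1$ and
$$b(\alpha,\gamma)=\xi(\alpha)\Bigl(\zeta(\gamma)-\int\zeta\,dp_\alpha\Bigr),$$
with $a,\xi,\zeta$ arbitrary continuous functions. The products $\xi(\alpha)a(\alpha')$ span a dense subspace of $C(\mathcal A^2)$. Hence $\mathbb E_\nu[\zeta(\gamma)\mid\alpha,\alpha']=\int\zeta\,dp_\alpha$. The claim for $\gamma'$ follows by symmetry. ∎

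### 3.3 Realization by Finite Graphs

Call $\mu$ *realizable* if there are graphs of the regime and inputs $x,x'\in X_0^V$ for which $\|x-x'\|^2-\|H(x)-H(x')\|^2$ is arbitrarily close to $\mathbb E_\nu e$.

**Lemma 3 (Bounded degree).** In (B), every balanced measure is realizable.

*Proof.* The space $\Omega$ is finite, and each $p_\alpha(\gamma)$ is a multiple of $1/\Delta$. Balance is thus a homogeneous linear system with rational coefficients, and rational points are dense among its nonnegative solutions. Since $\mathbb E_\nu e$ is continuous and invariant under scaling $\mu$, we may assume that every $\mu(t,t')$ is an integer multiple of $\Delta$.

For each $(t,t')$, create $\mu(t,t')$ links whose $i$-th port carries the label $(\sigma_i,\sigma_i')$. We now group these ports into nodes.

Fix $(\alpha,\alpha')$. The ports with these two colors number $\Delta k$ for some integer $k$. By balance, exactly $k\Delta p_\alpha(\gamma)$ of them carry a given $\gamma$. They can therefore be split into $\Delta$ groups of size $k$, each with constant $\gamma$. Split them a second time in the same way according to $\gamma'$.

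View each port as an edge joining its two groups. This gives a $k$-regular bipartite multigraph, which decomposes into $k$ perfect matchings by König's theorem. Make each matching a node $v$, with $\alpha_v=\alpha$ and $\alpha_v'=\alpha'$. Over its $\Delta$ ports, $\gamma$ has distribution $p_\alpha$ and $\gamma'$ has distribution $p_{\alpha'}$.

The result may have loops and parallel edges, so we pass to a cover. Orient the edges and number them $1,\dots,q$. Replace each node $v$ by copies $(v,z)$ with $z\in\mathbb Z_{2q+1}$. Replace edge number $j$, from $v$ to $u$, by the edges joining $(v,z)$ to $(u,z+j)$. The residues $\pm1,\dots,\pm q$ are distinct and nonzero, so the cover is simple. Each copy keeps the labels and idle ports of its node.

Set $x_v=x_{\alpha_v}$. We claim that $c_j(v)=\alpha_v|_j$ for all $j\le r$. This holds for $j=0$. If it holds for some $j<r$, then the port of $v$ toward $u$ sees $\alpha_u|_j=\gamma|_j$, where $\gamma=\alpha_u^-$ is its label. Equation (1) gives the claim for $j+1$.

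The same argument applies to $x'_v=x_{\alpha_v'}$. Hence the port average of $e(c_r(v),c_r'(v))$ equals $\mathbb E_\nu e$. ∎

**Lemma 4 (Arbitrary degree).** In (U), every balanced measure is realizable.

*Proof.* Normalize $\mu$ and view it as the law of an exchangeable pair $(\omega_1,\omega_2)$, where $\omega_i=(\alpha_i,\alpha_i')$. By balance, $\alpha_2^-$ has conditional law $p_{\alpha_1}$ given $\omega_1$.

Partition $\mathcal A^2$ into finitely many Borel cells $Q_i$ of diameter at most $\eta$, and discard the cells of probability zero. Choose $(\beta_i,\beta_i')\in Q_i$, and put
$$w_{ik}=\Pr[\omega_1\in Q_i,\ \omega_2\in Q_k]=w_{ki},\qquad w_i=\sum_k w_{ik}.$$

For a large integer $n$, take nodes $(i,s,z)$ with $s\in\{0,1\}$ and $z\in\mathbb Z_n$, and call $i$ the *class* of the node. Join $(i,0,z)$ to $(k,1,z+l)$ for $0\le l<\lceil nw_{ik}\rceil$. Give class $i$ the features $x_{\beta_i}$ and $x_{\beta_i'}$.

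Every node of class $i$ has exactly $\lceil nw_{ik}\rceil$ neighbors of class $k$, so colors depend only on the class. As $n\to\infty$, class $i$ owns a fraction $w_i+o(1)$ of all ports. A fraction $w_{ik}/w_i+o(1)$ of its ports lead to class $k$.

Let $\theta_j$ be the largest distance, over $i$, between the depth-$j$ color of class $i$ under $x$ and $\beta_i|_j$. Then $\theta_0=0$. For $j<r$, consider four distributions:

1. what the ports of class $i$ see at depth $j$;
2. the law of $\beta_k|_j$, where $k$ has probability $w_{ik}/w_i$;
3. the law of $\alpha_2|_j$ given $\omega_1\in Q_i$;
4. the law of $\gamma|_j$ for $\gamma\sim p_{\beta_i}$.

The first two are within $\theta_j+o(1)$. The second and third are within $\eta$, since truncation is 1-Lipschitz. By balance, the third is a mixture of truncations of measures $p_{\alpha_1}$, each within $\eta$ of $p_{\beta_i}$. It is therefore within $\eta$ of the fourth.

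By (1), $\theta_{j+1}\le2\theta_j+2\eta+o(1)$, so $\theta_r\le2^{r+1}\eta+o(1)$. The same bound holds for $x'$. Since $e$ is uniformly continuous, letting $n\to\infty$ and then $\eta\to0$ proves the lemma. ∎

**Theorem 1 (Existence of potentials).** Under Assumption 1, a valid potential exists in either regime.

*Proof.* Otherwise Lemma 2 gives a balanced measure with $\mathbb E_\nu e\le-\delta$. It is realizable by Lemma 3 or Lemma 4, which contradicts Assumption 1. ∎

## 4 Universality via a Reusable State

### 4.1 From a Potential to a Layer

Fix a valid potential. Choose $L>0$ such that $\max|b|^2/(16L^2)\le\delta/2$. For a port type $\sigma=(\alpha,\gamma)$, define
$$\operatorname{in}(\sigma)=\Bigl(x_\alpha,\ La(\alpha)+\frac{b(\sigma)}{4L}\Bigr),\qquad
\operatorname{out}(\sigma)=\Bigl(f(\alpha),\ La(\alpha)-\frac{b(\sigma)}{4L}\Bigr).$$
For a link type $t$, define $\operatorname{in}(t)$ and $\operatorname{out}(t)$ by concatenating over its ports.

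**Lemma 5 (Link maps).** For each kind of link there is a 1-Lipschitz map $R$ such that, for all $z$ and all types $t$ of that kind,
$$|R(z)-\operatorname{out}(t)|^2\le|z-\operatorname{in}(t)|^2+\tfrac12D(t,t).\tag{3}$$

*Proof.* Expanding the squares gives
$$\begin{aligned}
|\operatorname{in}(t)-\operatorname{in}(t')|^2-|\operatorname{out}(t)-\operatorname{out}(t')|^2
&=\sum_i\Bigl[e(\alpha_i,\alpha_i')+\langle a(\alpha_i)-a(\alpha_i'),\,b(\sigma_i)-b(\sigma_i')\rangle\Bigr]\\
&=D(t,t')-\tfrac12D(t,t)-\tfrac12D(t',t').
\end{aligned}$$
In an auxiliary Hilbert space, choose pairwise orthogonal vectors $u_t$ with $|u_t|^2=\frac12D(t,t)$. Since $D(t,t')\ge0$, the assignment $(\operatorname{in}(t),u_t)\mapsto\operatorname{out}(t)$ is 1-Lipschitz. Extend it by Fact A, and let $R(z)$ be its value at $(z,0)$. ∎

Let $\Lambda$ be the contractive layer that uses these maps as $T$ and $\psi$. In (U), the choice of $\psi$ is immaterial. The layer takes an input and an auxiliary state, and returns an output and a new auxiliary state.

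**Lemma 6 (One round).** On any graph, let $x\in X_0^V$ and set $g^*_v=La(c_r(v))$. For every $g\in(\mathbb R^N)^V$, the pair $(y,g')=\Lambda(x,g)$ satisfies
$$\|y-H(x)\|^2+\|g'-g^*\|^2\le\|g-g^*\|^2+\delta .$$

*Proof.* Reversal preserves $D(t,t)$, so $S\circ T\circ S$ satisfies (3). By convexity, so does the edge map $\Phi$ from Lemma 1.

Give the port of $v$ toward $u$ the type $(c_r(v),c_{r-1}(u))$, and give idle ports the type $(c_r(v),\circ)$. By (2), $b(\sigma)$ averages to zero over the ports of each node. This has three consequences:

- The average of $\operatorname{out}(\sigma)$ over the ports of $v$ is $(H(x)_v,g_v^*)$.
- The average of $|(x_v,g_v)-\operatorname{in}(\sigma)|^2$ over these ports has no cross term, so it is at most $|g_v-g_v^*|^2+\delta/2$.
- The sum over all links of $\frac12D(t,t)=\sum_i[\delta/2-\langle b(\sigma_i),a(\alpha_i)\rangle]$ equals $\delta/2$ times the number of ports.

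Sum (3) over all links and divide by the number of ports. The right side is at most $\|g-g^*\|^2+\delta$. By Jensen's inequality at each node, the left side is at least $\|y-H(x)\|^2+\|g'-g^*\|^2$. ∎

### 4.2 The Closure of Normalized Networks

**Theorem 2 (Universality).** In either regime, a graph map is a limit of normalized networks if and only if it is nonexpansive and approximately local.

*Proof.* Necessity was shown in Section 2.3. For sufficiency, let $F$ be nonexpansive and approximately local, and let $0<\eta\le1$. Choose a local map $H$ with $\operatorname{dist}(F,H)\le\eta$ and a finite $\eta$-net $X_0$ of $X$. Since $\|x-x'\|\le2\sqrt d$,
$$\|H(x)-H(x')\|^2\le(\|x-x'\|+2\eta)^2\le\|x-x'\|^2+12\sqrt d\,\eta .$$
Assumption 1 thus holds with $\delta=24\sqrt d\,\eta$. Theorem 1 gives a valid potential, and hence the layer $\Lambda$.

*Step 1: repetition.* Set $g_0=0$ and $(y_i,g_i)=\Lambda(x,g_{i-1})$ for $i=1,\dots,M$. For $x\in X_0^V$, Lemma 6 telescopes to
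$$\sum_{i=1}^M\|y_i-H(x)\|^2\le L^2\max|a|^2+M\delta .$$
Choose $M\ge L^2\max|a|^2/\delta$, a bound that does not depend on the graph. By convexity, the mean $\bar y=\frac1M\sum_iy_i$ satisfies $\|\bar y-H(x)\|\le\sqrt{2\delta}$.

*Step 2: a contractive network for $\bar y$.* The first layer applies the isometry $x\mapsto M^{-1/2}(x,\dots,x,0)$ at every node, with $M$ copies of $x$. After round $i$, the state will be
$$M^{-1/2}(y_1,\dots,y_i,x,\dots,x,g_i).$$
Round $i$ acts on slot $i$ and the last slot through the rescaled maps $z\mapsto M^{-1/2}T(M^{1/2}z)$ and $z\mapsto M^{-1/2}\psi(M^{1/2}z)$. It acts as the identity on the other slots, so it is a contractive layer.

The last layer adds the first $M$ slots and divides by $\sqrt M$. This linear map has norm one and returns $\bar y$.

*Step 3: normalized layers.* If $|h_v|\le B$ at every node, a contractive layer produces states of norm at most $|T(0)|+|\psi(0)|+\sqrt2B$. All states in Step 2 therefore lie in balls that do not depend on the graph.

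By Fact B, replace every edge map and idle map by a normalized one with error at most $\eta/(M+2)$ on the corresponding compact set. Each new layer is nonexpansive, so the errors of the $M+2$ layers add. The resulting network $\mathcal N$ satisfies $\|\mathcal N(x)-\bar y\|\le\eta$ on $X_0^V$.

*Step 4: rounding.* Given $x\in X^V$, choose $\hat x\in X_0^V$ with $\|x-\hat x\|\le\eta$. Both $\mathcal N$ and $F$ are nonexpansive, so
$$\|\mathcal N(x)-F(x)\|\le2\eta+\|\mathcal N(\hat x)-F(\hat x)\|\le4\eta+\sqrt{2\delta}.$$
This tends to zero with $\eta$. ∎

**Remark 1 (Sorting activations).** Since $\mathrm{ReLU}(z)$ is the first output of $\mathrm{MaxMin}(z,0)$, Theorem 2 also holds with the MaxMin activation of [2].

## 5 Limits of One-Sided Networks

### 5.1 Norm Budgets and Dirichlet Energy

Fix a 3-regular graph with adjacency matrix $A$, and write signals as matrices with one row per node.

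**Definition 6 (One-sided network).** A *one-sided network* is built by composition and addition from two kinds of maps:

- a Lipschitz map applied at every node, whose *budget* is its Lipschitz constant;
- a filter $h\mapsto\sum_kA^khW_k$, whose budget is its operator norm on this graph.

Budgets multiply under composition and add under addition.

On a regular graph, the Laplacian and the normalized adjacency matrix are affine functions of $A$. The definition therefore covers the layers of [8, 15, 25], with skip connections and any Lipschitz activation. The weights may depend on the graph.

Let $\mathcal E(h)=\sum_{uv\in E}|h_u-h_v|^2$. The next lemma follows the argument of [7].

**Lemma 7 (Energy bound).** A one-sided network $\mathcal N$ of budget $K$ satisfies $\mathcal E(\mathcal N(x))\le K^2\mathcal E(x)$.

*Proof.* For a node-wise map, the bound holds edge by edge. For a filter, note that $\sqrt{\mathcal E(h)}$ is the Frobenius norm of $(3I-A)^{1/2}h$, and that filters commute with $(3I-A)^{1/2}$. The bound is preserved by composition. It is preserved by addition because $\sqrt{\mathcal E}$ is a seminorm. ∎

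### 5.2 Lipschitz Regression

We work in (B) with $\Delta\ge3$ and $d=m=1$. For $0<\lambda\le1$, let $\Pi_\lambda x$ be the Euclidean projection of $x$ onto the convex set
$$\{y\in\mathbb R^V:\ |y_u-y_v|\le\lambda\text{ for all }uv\in E\}.$$
As a projection onto a convex set containing $0$, it is nonexpansive and satisfies $\|\Pi_\lambda x\|\le1$.

**Lemma 8 (Locality).** The map $\Pi_\lambda$ is approximately local.

*Proof.* Let $n=|V|$ and $\xi_{uv}(y)=(|y_u-y_v|-\lambda)_+$. For $\rho>0$, let $y$ be the minimizer of
$$J(y)=|y-x|^2+\rho\sum_{uv\in E}\xi_{uv}(y)^2 .$$
The function $J$ is 2-strongly convex, and its gradient is $(2+4\rho\Delta)$-Lipschitz. Gradient descent from $0$ therefore converges at a rate independent of the graph. Its iterates are local maps of $x$. It remains to show that $\|y-\Pi_\lambda x\|\to0$ uniformly as $\rho\to\infty$.

Clipping to $[-1,1]$ does not increase $J$, so $y\in[-1,1]^V$. Comparing $J(y)$ with $J(0)$ and with $J(\Pi_\lambda x)$ gives
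$$\sum\xi_{uv}(y)^2\le n/\rho,\qquad|y-x|\le|\Pi_\lambda x-x|.$$

Let $\hat y_v=\min_u\bigl(y_u+\lambda\,d_G(u,v)\bigr)$, where $d_G$ is the graph distance. This envelope is feasible and lies in $[-1,1]^V$. The minimum is attained within distance $2/\lambda$ of $v$. The difference $y_v-\hat y_v\ge0$ is at most the sum of $\xi$ along a shortest path to the minimizer.

Each edge lies on a bounded number of these paths. By Cauchy–Schwarz, $|y-\hat y|^2\le Cn/\rho$ with $C=C(\lambda,\Delta)$. Finally, the projection inequality gives
$$|\hat y-\Pi_\lambda x|^2\le|\hat y-x|^2-|\Pi_\lambda x-x|^2\le|\hat y-x|^2-|y-x|^2\le4\sqrt n\,|\hat y-y| .$$
Hence $\|y-\Pi_\lambda x\|\le(C/\rho)^{1/2}+2(C/\rho)^{1/4}$. ∎

For $\ell\ge2$, take two complete binary trees of depth $\ell$. Join the leaves of each tree in a cycle, and join the two roots by an edge. The resulting graph $G_\ell$ is 3-regular. Let $x^\ell$ equal $+1$ on one tree and $-1$ on the other, so that $\mathcal E(x^\ell)=4$.

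**Lemma 9 (Projection of a step).** At depth $j$, the signal $\Pi_\lambda x^\ell$ equals $\pm\min\{1,(j+\frac12)\lambda\}$, with the sign of $x^\ell$.

*Proof.* Exchanging the trees and changing signs preserves $x^\ell$ and the feasible set. It therefore preserves the projection $y$. The two roots thus have opposite values, each of absolute value at most $\lambda/2$.

Following paths from the roots gives $|y_v|\le(j+\frac12)\lambda$ at depth $j$. Subject to this bound, the stated signal is closest to $x^\ell$ at every node. It is also feasible, so it is the projection. ∎

### 5.3 Separation at Every Budget

**Theorem 3 (No finite budget suffices).** In (B) with $\Delta\ge3$, let
$$F^\star=\sum_{k\ge1}\frac{1}{k(k+1)}\,\Pi_{1/k}.$$
Then $F^\star$ is a limit of normalized networks. However, for every $K<\infty$ there are $\ell$ and $\varepsilon>0$ such that every one-sided network $\mathcal N$ of budget at most $K$ on $G_\ell$ satisfies
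$$\|\mathcal N(x^\ell)-F^\star(x^\ell)\|\ge\varepsilon .$$

*Proof.* The coefficients sum to one, so $F^\star$ is nonexpansive. The series converges uniformly, so $F^\star$ is approximately local by Lemma 8. Theorem 2 gives the first claim.

Consider the $2^{\ell+1}$ edges of $G_\ell$ that join a leaf to its parent. By Lemma 9, all terms of the series change in the same direction across such an edge. The signal $\Pi_{1/(\ell+1)}x^\ell$ changes by exactly $1/(\ell+1)$. Hence $F^\star(x^\ell)$ changes by at least $(\ell+2)^{-3}$, and
$$\mathcal E(F^\star(x^\ell))\ge2^{\ell+1}(\ell+2)^{-6}.$$

Choose $\ell$ so that this exceeds $4K^2$. By Lemma 7, $\mathcal N(x^\ell)$ lies in the closed set $\{\mathcal E\le4K^2\}$. That set is at positive distance from $F^\star(x^\ell)$. ∎

The same computation shows that approximating the single projection $\Pi_{1/k}$, for $k\ge3$, requires budget at least $2^{k/2-1}/k$.

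The separation also transfers to (U). For $\Delta=3$, the two regimes agree on 3-regular graphs. A normalized network within $\varepsilon/2$ of $F^\star$, run in (U), is then a local nonexpansive map that one-sided networks of budget $K$ cannot approximate.

## 6 Conclusion

We characterized the maps that spectrally normalized message-passing networks can approximate. With two-sided messages, they are exactly the nonexpansive, approximately local maps. With one-sided messages, no finite norm budget recovers this class, even if the weights are chosen separately for each graph.

The construction is not quantitative, and it may use many more rounds than the radius of the target. Bounding the number of rounds remains open, as does controlling the error at the worst node uniformly in the size of the graph.

## References

1. Abbahaddou, Y., Ennadir, S., Lutzeyer, J., Vazirgiannis, M., Boström, H.: Bounding the Expected Robustness of Graph Neural Networks Subject to Node Feature Attacks. ICLR (2024)
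2. Anil, C., Lucas, J., Grosse, R.: Sorting Out Lipschitz Function Approximation. ICML (2019)
3. Belovs, A., Jeffery, S., Yolcu, D.: Taming Quantum Time Complexity. Quantum 8 (2024)
4. Belovs, A., Yolcu, D.: One-Way Ticket to Las Vegas and the Quantum Adversary. Preprint (2023)
5. Böker, J., Levie, R., Huang, N., Villar, S., Morris, C.: Fine-Grained Expressivity of Graph Neural Networks. NeurIPS (2023)
6. Bordenave, C., Caputo, P.: Large Deviations of Empirical Neighborhood Distribution in Sparse Random Graphs. Probability Theory and Related Fields 163 (2015)
7. Cai, C., Wang, Y.: A Note on Over-Smoothing for Graph Neural Networks. arXiv:2006.13318 (2020)
8. Defferrard, M., Bresson, X., Vandergheynst, P.: Convolutional Neural Networks on Graphs with Fast Localized Spectral Filtering. NeurIPS (2016)
9. Eliasof, M., Murari, D., Sherry, F., Schönlieb, C.-B.: Resilient Graph Neural Networks: A Coupled Dynamical Systems Approach. ECAI (2024)
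10. Gilmer, J., Schoenholz, S., Riley, P., Vinyals, O., Dahl, G.: Neural Message Passing for Quantum Chemistry. ICML (2017)
11. Goujon, A.: Universality of Certifiably 1-Lipschitz ReLU Networks. arXiv:2611.37762 (2026)
12. Grebík, J., Rocha, I.: Fractional Isomorphism of Graphons. Combinatorica 42 (2022)
13. Grohe, M., Rosenbluth, E.: Are Targeted Messages More Effective? LICS (2024)
14. Kiani, B., Fesser, L., Weber, M.: Unitary Convolutions for Learning on Graphs and Groups. NeurIPS (2024)
15. Kipf, T., Welling, M.: Semi-Supervised Classification with Graph Convolutional Networks. ICLR (2017)
16. Kirszbraun, M.: Über die zusammenziehende und Lipschitzsche Transformationen. Fundamenta Mathematicae 22 (1934)
17. McShane, E.: Extension of Range of Functions. Bulletin of the AMS 40 (1934)
18. Miyato, T., Kataoka, T., Koyama, M., Yoshida, Y.: Spectral Normalization for Generative Adversarial Networks. ICLR (2018)
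19. Morris, C., et al.: Weisfeiler and Leman Go Neural: Higher-Order Graph Neural Networks. AAAI (2019)
20. Murari, D., Furuya, T., Schönlieb, C.-B.: Universal Approximation by 1-Lipschitz Networks: The Vector-Valued Case. arXiv:2612.03560 (2026)
21. Oono, K., Suzuki, T.: Graph Neural Networks Exponentially Lose Expressive Power for Node Classification. ICLR (2020)
22. Tsuzuku, Y., Sato, I., Sugiyama, M.: Lipschitz-Margin Training: Scalable Certification of Perturbation Invariance for Deep Neural Networks. NeurIPS (2018)
23. Vontobel, P., Koetter, R.: Graph-Cover Decoding and Finite-Length Analysis of Message-Passing Iterative Decoding of LDPC Codes. arXiv:cs/0512078 (2005)
24. Willems, J.: Dissipative Dynamical Systems, Part I: General Theory. Archive for Rational Mechanics and Analysis 45 (1972)
25. Xu, K., Hu, W., Leskovec, J., Jegelka, S.: How Powerful Are Graph Neural Networks? ICLR (2019)
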